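# A One-Third Law for Loss of Plasticity under Sampled Policy Gradient with Mean-Field Erf Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze policy gradient for entropy-regularized Markov decision processes (MDPs) when each gradient is estimated from one episode and the step size $\eta$ is a small constant. The policy is a softmax of a one-hidden-layer erf network in the mean-field scaling. States lie on a sphere, transition densities are log-Lipschitz, and the second moment of the gradient signal varies by a factor of at most four. Rewards are bounded and otherwise arbitrary, and the MDP may change over time.

At infinite width and without parameter regularization, the parameter distribution almost surely fails to converge. A positive fraction of the neurons, close to one for a large Gaussian initialization, have weights of order $k^{1/3}$ after $k$ steps. The output weights may be fixed, or trained through a sine parameterization.

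For fixed output weights, nearly uniform state distributions and tasks chosen in advance, we treat every width $N\ge C/\eta$. The expected trace of the tangent kernel, averaged over $n$ steps, has exact order $n^{-1/3}+\sigma^{2/3}$, where $\sigma$ is the strength of the parameter regularization. In this setting, on a stream of independent tasks, the unregularized method ends up no better than a policy that ignores the task. Under a closure condition, and for small steps, wide networks and long tasks, the regularized method stays within $O(\sigma^{2/3})$ of optimal on average.

## 1. Introduction

### 1.1. Overview

Kerimkulov, Leahy, Šiška and Szpruch (2022) parameterize a softmax policy $\pi_\nu$ by a distribution $\nu$ of neurons and maximize

$$J^{\tau,\sigma}(\nu)=V_\tau^{\pi_\nu}(\rho)-\frac{\sigma^2}{2}\,\mathrm{KL}(\nu\,|\,e^{-U}).$$

They prove that the gradient flow converges when $\sigma$ is large. They ask whether the regularization can be relaxed, and what happens when gradients are estimated from samples.

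We study the two questions together. The term in $\sigma$ adds weight decay and noise to each update, and it could be seen as a device needed only for the proof. For erf networks on normalized states, under assumptions on the transitions and on the sampling noise, we show that the algorithm itself needs it.

With $\sigma=0$, sampling noise drives neurons into saturation, and no sequence of rewards prevents this. It happens even in a single fixed MDP whose optimal policy the network represents exactly with bounded weights. Saturated neurons barely respond to gradients, so the policy loses the ability to adapt. This effect is known as *loss of plasticity*.

### 1.2. Literature Review

Softmax policy gradient with exact gradients converges in tabular MDPs (Agarwal et al., 2021; Mei et al., 2020), and for log-linear policies under realizability conditions (Chen et al., 2026). For mean-field networks with $\sigma=0$, Agazzi and Lu (2021) show that the limit of the flow is optimal if it exists. Our positive result uses the Gibbs measure technique of Nitanda et al. (2022) and Chizat (2022), and a closure condition in the spirit of Bhandari and Russo (2024).

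Dohare et al. (2024) document loss of plasticity, together with growing weights and inactive units. They find that it is mitigated by the "shrink and perturb" method of Ash and Adams (2020), which has the same form as the regularization above. Lyle et al. (2024) relate weight growth to a falling effective learning rate in networks with normalization layers. Joudaki et al. (2026) prove that certain manifolds of frozen or cloned units are invariant under training, and Nakatsuka and Kubo (2026) analyze how units become inactive across tasks. The preprint arXiv:2612.25645 finds no loss of plasticity at infinite width, in a regression model where training stays near its starting point. We know of no earlier result that gives a sharp rate of loss for arbitrary rewards.

Sampling noise is known to favor solutions with a small tangent kernel, locally near a manifold of minimizers (Blanc et al., 2020; Li et al., 2022). Our argument is global and needs no such manifold. Liu et al. (2026) obtain an exponent $1/3$ from a different mechanism, in which the signal drives the weights toward a peaked target.

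Several ideas in the proofs have precedents:

- Conservation laws of training are studied by Marcotte et al. (2023) and Zhang and Peyré (2026), and their violation by finite steps by Kunin et al. (2021).
- Panigrahy et al. (2018) use harmonic potentials to analyze neural networks.
- Duvenaud et al. (2016) track entropy through the Jacobians of gradient steps.
- Inequality (15) is an entropy production bound of a type familiar from stochastic thermodynamics (Crooks, 1999). Tsipory et al. (2026) use a different inequality of this kind to control the tangent kernel under Langevin dynamics.

### 1.3. Heuristic Derivation of the One-Third Law

Let $\phi(z)=\int_0^z e^{-t^2/2}dt$, a rescaled error function. Consider a neuron $\phi(w\cdot s)$ with $|s|=1$. A sampled step has the form

$$w'=w+\eta\,\xi\,\phi'(z)\,x,\qquad z=w\cdot x,$$

where $x$ is a visited state and $\xi$ is a scalar signal.

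A direct estimate of $|w|^2$ is inconclusive. The noise increases it by about $\eta^2/|w|$ per step. The mean gradient can change it by the much larger amount $\eta/|w|$, in either direction.

We track volume instead. Since $\phi''=-z\phi'$, we have

$$\nabla_w\cdot\big(e^{|w|^2/2}\,\nabla_w\phi(w\cdot s)\big)=0\qquad\text{for every }s.$$

So each step preserves the measure $e^{|w|^2/2}dw$ to first order, whatever the signal is. To second order, it multiplies this volume by

$$\exp\Big(\tfrac12\eta^2\xi^2(1-z^2)e^{-z^2}\Big).$$

The exponent has a positive mean, of order $\eta^2/|w|$. A ball of radius $\varrho$ has log-volume about $\varrho^2/2$. To make room, the neurons must move outward with $d\varrho^2/dk\gtrsim\eta^2/\varrho$, which gives $\varrho\gtrsim(\eta^2k)^{1/3}$.

### 1.4. Outline of the Paper

Section 2 gives the model, the assumptions and four results.

1. Theorem 2.4 gives the almost sure one-third law at infinite width.
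2. Theorem 2.5 gives the sharp order of plasticity at finite width, for fixed output weights and nearly uniform states.
3. Theorem 2.6 shows that any fixed $\sigma\in(0,1]$ lets the method track sufficiently long tasks forever, for small steps and wide networks.
4. Corollary 2.7 gives the consequences for the value obtained.

Section 3 discusses the limitations. Proofs are in Appendix A.

### 1.5. Notation and Definitions

Let $d\ge3$, let $S$ be the unit sphere of $\mathbb R^d$, and let $\lambda$ be the uniform probability on $S$. We write $\|\cdot\|_p$ for the norm of $L^p(\lambda)$, and $\langle w\rangle=(1+|w|^2)^{1/2}$. Gradients are taken in the parameters.

Constants $C$, and those implicit in $\asymp$, depend only on the quantities $d,\mu,\alpha,\gamma,\tau,L,v$ introduced below. Subscripts indicate further dependence.

## 2. Formulation and Statement of the Main Results

### 2.1. Entropy Regularized MDPs and Softmax Mean-Field Policies

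The state space is $S$ and the action space is $A=[-1,1]$. Fix a probability $\mu$ on $A$ that is not a point mass, a discount factor $\gamma\in[0,1)$, and $\tau\ge0$.

A *task* $\mathcal M$ consists of an initial law $\rho$, a transition kernel $P$, and a random reward $Y\in[-1,1]$ whose law depends on $(s,a)$ and has mean $r(s,a)$. The value of a policy is

$$V^\pi_\tau(\rho)=\mathbb E^\pi_\rho\sum_{t\ge0}\gamma^t\Big[r(s_t,a_t)-\tau\ln\frac{d\pi}{d\mu}(a_t|s_t)\Big].$$

We write $Q^\pi_\tau=r+\gamma PV^\pi_\tau$, $d^\pi_\rho$ for the normalized discounted state occupancy, and $V^*_{\mathcal M}$ for the optimal value.

We consider two networks:

- **Trained output:** $\theta=(c,w)\in\mathbb R\times\mathbb R^d$ and $g(\theta,s)=\sin(c)\,\phi(w\cdot s)$.
- **Fixed output:** $\theta=w$ and $g(\theta,s)=\phi(w\cdot s)$. In formulas for this network, read $\sin c=1$ and $\cos c=0$.

For $\alpha>0$ and a probability $\nu$ on parameters, set

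$$h_\nu(s)=\alpha\int g(\theta,s)\,\nu(d\theta),\qquad \pi_\nu(da|s)\propto e^{a h_\nu(s)}\mu(da),\qquad V_{\mathcal M}(\nu)=V^{\pi_\nu}_\tau(\rho).$$

This is the policy class of Kerimkulov et al. (2022) with $f=\alpha a g$. By their Lemma 2.3, $V_{\mathcal M}$ has the linear functional derivative

$$G_\nu(\theta)=\frac1{1-\gamma}\int \operatorname{cov}_{\pi_\nu(\cdot|s)}\Big(Q^{\pi_\nu}_\tau-\tau\ln\frac{d\pi_\nu}{d\mu},\ \alpha a\,g(\theta,s)\Big)\,d_\rho^{\pi_\nu}(ds).\tag{1}$$

We measure plasticity by the trace of the tangent kernel:

$$\mathcal P(\theta)=\int|\nabla g(\theta,s)|^2\lambda(ds),\qquad \mathcal P(\nu)=\int\mathcal P(\theta)\,\nu(d\theta).$$

### 2.2. Sampled Policy Gradient

Draw $t_0$ and $\ell-t_0$ independently, each equal to $j\ge0$ with probability $(1-\gamma)\gamma^j$. Run $\pi_\nu$ up to time $\ell$ and observe the reward $Y_\ell$. Set $x=s_{t_0}$ and

$$\xi=\frac{\alpha}{(1-\gamma)^2}\Big(a_{t_0}-\int a\,\pi_\nu(da|x)\Big)\Big(Y_\ell-\tau\ln\frac{d\pi_\nu}{d\mu}(a_\ell|s_\ell)\Big).$$

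Given $(s_{t_0},a_{t_0})$, the last factor has mean $(1-\gamma)(Q^{\pi_\nu}_\tau-\tau\ln\frac{d\pi_\nu}{d\mu})$. Hence

$$|\xi|\le C,\qquad G_\nu(\theta)=\mathbb E[\xi\,g(\theta,x)].\tag{2}$$

So $\xi\nabla g(\theta,x)$ is an unbiased REINFORCE estimator of $\nabla G_\nu(\theta)$.

Let $e^{-U}$ be the standard Gaussian density. The algorithm with $N$ neurons is

$$\theta^i_{k+1}=\theta^i_k+\eta\Big(\xi_k\nabla g(\theta^i_k,x_k)-\frac{\sigma^2}2\theta^i_k\Big)+\sigma\sqrt\eta\,\zeta^i_k,\qquad \nu_k=\frac1N\sum_{i=1}^N\delta_{\theta^i_k}.\tag{3}$$

The $\zeta^i_k$ are independent standard Gaussians. The pair $(x_k,\xi_k)$ comes from a fresh episode of $\pi_{\nu_k}$ in the current task $\mathcal M_k$.

The initial neurons are independent with law $\nu_{\rm in}$. Under $\nu_{\rm in}$ we have $w\sim N(0,\varkappa^2I)$ for some $\varkappa>0$. If the output is trained, $c$ is independent of $w$ and uniform on $(-\pi/2,\pi/2)$.

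For $\sigma=0$, the *infinite-width scheme* moves every initial parameter $\theta_0$ by

$$\theta_{k+1}=\theta_k+\eta\,\xi_k\nabla g(\theta_k,x_k).\tag{4}$$

Here $\nu_k$ is the image of $\nu_{\rm in}$ under the random map $\Phi_k:\theta_0\mapsto\theta_k$, and episodes are again drawn from $\pi_{\nu_k}$.

**Assumption 2.1 (Transitions).** In every task, $\rho$ and each $P(\cdot|s,a)$ have a $\lambda$-density whose logarithm is $L$-Lipschitz for the Euclidean distance.

**Assumption 2.2 (Noise).** There are $v>0$ and $\Lambda\in[1,4]$ such that $v\le\mathbb E[\xi^2\,|\,x]\le\Lambda v$ for every task and every $\nu$.

**Example 2.3.** Assumption 2.1 holds for $\rho=\lambda$ and $P(ds'|s,a)\propto e^{LF(s,a)\cdot s'}\lambda(ds')$, with any measurable $F:S\times A\to S$ and any $L$. These are arbitrary controlled dynamics with arbitrarily small noise.

For Assumption 2.2, let $Y\in\{-1,1\}$, which allows every measurable mean reward $r$ with $|r|\le1$. Suppose $b=\tau\sup_\nu\sup|\ln\frac{d\pi_\nu}{d\mu}|<1$. Then one can take

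$$\Lambda=\Big(\frac{1+b}{1-b}\Big)^2\,\frac{\sup_{\nu,s}\operatorname{var}_{\pi_\nu(\cdot|s)}(a)}{\inf_{\nu,s}\operatorname{var}_{\pi_\nu(\cdot|s)}(a)}.$$

For small $\tau$, this is below $4$ when $\mu$ is uniform on $\{-1,1\}$ and $\alpha\le1$. For small $\tau$ it is close to $1$ for narrow truncated Gaussian policies whose centers range over $[-\frac12,\frac12]$.

### 2.3. Main Results

**Theorem 2.4 (Saturation at infinite width).** Let Assumptions 2.1 and 2.2 hold. There is $\eta_0>0$ with the following property. Let $\eta\le\eta_0$ and run (4) with either network on any sequence of tasks, where each task may depend on the past. Then there is a random set $\mathcal E$ of initial parameters such that:

1. Almost surely, for almost every $\theta_0\in\mathcal E$ and all sufficiently large $k$,
$$|w_k|\asymp_\eta k^{1/3},\qquad \frac1k\sum_{i<k}\mathcal P(\theta_i)\asymp_\eta k^{-1/3}.$$
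2. Almost surely $\nu_{\rm in}(\mathcal E)>0$. In particular, no subsequence of $(\nu_k)$ converges weakly to a probability measure.
3. If $\delta\in(0,\frac12)$ and $\varkappa\ge C\delta^{-1/d}\sqrt{\ln(1/(\eta\delta))}$, then $\mathbb E\,\nu_{\rm in}(\mathcal E)\ge1-\delta$.
4. If the output is fixed and $\Lambda e^{2L}\le4$, then $\nu_{\rm in}(\mathcal E)=1$ for every $\varkappa$.

At finite width each neuron influences the data it is trained on. The next result shows that this feedback cannot stop saturation once $N\ge C/\eta$. It also determines how much plasticity the regularization retains.

**Theorem 2.5 (Sharp order at finite width).** Let Assumptions 2.1 and 2.2 hold with $\Lambda e^{2L}\le4$, and let the output be fixed. There are $\eta_0>0$ and $C$ such that the following holds for $\eta\le\eta_0$ and $N\ge C/\eta$. For every deterministic sequence of tasks, every $\sigma\in[0,1]$ and every $n\ge1$, scheme (3) satisfies

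$$\frac1n\sum_{k<n}\mathbb E\,\mathcal P(\nu_k)\ \asymp_{\eta,\varkappa}\ n^{-1/3}+\sigma^{2/3}.$$

The constants do not depend on $N$, $n$, $\sigma$ or the tasks.

For the positive result, define the first-order optimality gap over all parameter measures,

$$\mathcal G_{\mathcal M}(\nu)=\sup_\theta G_\nu(\theta)-\int G_\nu\,d\nu .$$

Unlike the norm of the parameter gradient, this gap does not vanish merely because the neurons saturate. Call a task *closed* if $\tau>0$ and for every $\nu$ there is $\nu^+$ such that $Q^{\pi_\nu}_\tau(s,a)-\tau a\,h_{\nu^+}(s)$ does not depend on $a$.

**Theorem 2.6 (Tracking with regularization).** Let Assumption 2.1 hold and let $\sigma\in(0,1]$. There are $\eta_1,N_1,t_1>0$, depending on $\sigma$, with the following property. Run (3) with either network, $\eta\le\eta_1$ and $N\ge N_1$, on a deterministic sequence in which each task lasts at least $t_1/\eta$ steps. Then

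$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\,\mathcal G_{\mathcal M_k}(\nu_k)\le C\sigma^{2/3}.$$

If the tasks are closed, the same bound holds with $V^*_{\mathcal M_k}-V_{\mathcal M_k}(\nu_k)$ in place of the gap.

Now draw a new task every $T$ steps, independently from a law $\mathbb Q$ on a finite family. Put

$$\bar V_n=\frac1n\sum_{k<n}\mathbb E\,V_{\mathcal M_k}(\nu_k),\qquad V^{\rm blind}=\sup_\nu\int V_{\mathcal M}(\nu)\,d\mathbb Q,\qquad V^{\rm opt}=\int V^*_{\mathcal M}\,d\mathbb Q .$$

Thus $V^{\rm blind}$ is the best value available to a network that ignores the current task.

**Corollary 2.7.**

1. In the setting of Theorem 2.4(3), $\limsup_n\bar V_n\le V^{\rm blind}+C\delta$ for every $T$.
2. In the setting of Theorem 2.5, $\limsup_n\bar V_n\le V^{\rm blind}+C_{\eta,\varkappa}T\sigma^{2/3}$ for every $T$.
3. In the setting of Theorem 2.6, with closed tasks and $T\ge t_1/\eta$, $\liminf_n\bar V_n\ge V^{\rm opt}-C\sigma^{2/3}$.

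Parts 2 and 3 can apply to the same problem. Take fixed output, $\rho=P(\cdot|s,a)=\lambda$, and $\mu$ uniform on $\{-1,1\}$. Let $\alpha=\frac12$, $\tau=\frac1{10}$ and $Y\in\{-1,1\}$. Use the two equally likely rewards $r=\pm\tau a\,h^*(s)$, where $h^*(s)=\alpha\phi(s\cdot e_1)$.

Here $L=0$, $\Lambda<3$, and both tasks are closed with $\nu^+=\delta_{\pm e_1}$. The suboptimality of $\nu$ is $\frac\tau{1-\gamma}\int\mathrm{KL}(\pi_\nu|\pi_{\nu^+})\,d\lambda\asymp\|h_\nu\mp h^*\|_2^2$, so $V^{\rm blind}<V^{\rm opt}$. Fix a small $\sigma>0$, then take $\eta$ small and $N,T$ large. The method is nearly optimal in the long run. With the same $\eta,N,T$ and $\sigma=0$, its long-run value is at most $V^{\rm blind}$.

## 3. Conclusion

Under Assumptions 2.1 and 2.2, sampling noise saturates mean-field erf neurons with an exponent that does not depend on the rewards. In the setting of Theorem 2.5, parameter regularization retains plasticity of exact order $\sigma^{2/3}$.

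The results have the following limitations.

- The cancellation in Section 1.3 uses the erf activation and unit-norm states. We do not treat tanh.
- Outside case 4 of Theorem 2.4, we do not determine what happens to neurons that visit a certain bounded region of weights.
- Theorem 2.5 covers only fixed output weights and nearly uniform state distributions.
- The thresholds in Theorem 2.6 come from log-Sobolev and Grönwall estimates, and are not polynomial in $1/\sigma$.

Divergence of the weights does not imply that the policy is poor in a single fixed MDP. Saturation acts like a decaying step size, and we leave open whether the policy converges in that case.

## A. Proofs

### A.1. Preliminary Estimates

Under $\lambda$, a coordinate of $s$ has density proportional to $(1-t^2)^{(d-3)/2}$ on $[-1,1]$. This density is bounded, even, and nonincreasing in $|t|$. Hence, for each fixed $b>0$,

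$$\int e^{-b(w\cdot s)^2}\lambda(ds)\asymp_b\lambda\big(|w\cdot s|\le\tfrac12\big)\asymp\langle w\rangle^{-1}.\tag{5}$$

Put $\mathsf p(\theta)=\cos^2c+\langle w\rangle^{-1}$. By (5), $\mathcal P\le C\mathsf p$ everywhere. Also $\mathcal P\asymp\mathsf p$ if $|w|\ge1$ or if the output is fixed.

The inequality $\omega(s)\le e^{L|s-s'|}\omega(s')$ is preserved under mixtures of densities. So $x$ has a density with $L$-Lipschitz logarithm, as does each $s_t$ given $(t_0,\ell)$. Such a density takes values in $[e^{-2L},e^{2L}]$, and its maximum is at most $e^{2L}$ times its minimum.

**Lemma A.1.** Under Assumption 2.1, for every task,

$$|V_{\mathcal M}(\nu')-V_{\mathcal M}(\nu)|+|\mathcal G_{\mathcal M}(\nu')-\mathcal G_{\mathcal M}(\nu)|+\sup_\theta|\nabla G_{\nu'}-\nabla G_\nu|\le C\|h_{\nu'}-h_\nu\|_1 .$$

*Proof.* Write $D=|h_{\nu'}-h_\nu|$. By (2), for any $\nu''$,

$$\Big|\int G_{\nu''}\,d(\nu'-\nu)\Big|\le C\|D\|_1.\tag{6}$$

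Integrating along the segment from $\nu$ to $\nu'$ bounds the first term.

Next, couple the two episodes with the same $(t_0,\ell)$, using a maximal coupling of the actions at each time. They differ with probability at most $C\,\mathbb E\sum_{t\le\ell}D(s_t)\le C\|D\|_1$. When they agree, the signals differ by at most $C(D(s_{t_0})+D(s_\ell))$.

Since $g$ and $\nabla g$ are bounded, (2) shows that $G_{\nu'}-G_\nu$ and its gradient are uniformly bounded by $C\|D\|_1$. Together with (6), this bounds the other two terms. ∎

**Lemma A.2.** Let Assumptions 2.1 and 2.2 hold, and put $\chi(z)=(1-z^2)e^{-z^2}$. There is $R_1\le C$ such that

$$\mathbb E[\xi^2\chi(w\cdot x)]\ge C^{-1}\langle w\rangle^{-1}\qquad\text{for }|w|\ge R_1.$$

If $\Lambda e^{2L}\le4$, one can take $R_1=0$.

*Proof.* The case $w=0$ is immediate, so let $w\neq0$. Let $\chi_\pm$ be the positive and negative parts of $\chi$. Set

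$$I_+=\int_{\mathbb R}\chi_+\,dz,\qquad I_-(\varepsilon)=\int_{\mathbb R}e^{\varepsilon|z|}\chi_-\,dz.$$

Integration by parts gives $I_+=e^{-1}+\int_0^1e^{-z^2}dz=1.114\ldots$ and $I_-(0)=I_+-\sqrt\pi/2=0.228\ldots$. Thus $4I_-(0)<I_+$.

Let $p$ be the density of $z=w\cdot s$ under $\lambda$. It is nonincreasing in $|z|$, and $\chi$ changes sign at $|z|=1$. Therefore

$$\int e^{\varepsilon|z|}\chi_-\,p\,dz\le p(1)I_-(\varepsilon)\le\frac{I_-(\varepsilon)}{I_+}\int\chi_+\,p\,dz.\tag{7}$$

By (5), $\int\chi_+p\,dz\ge C^{-1}\langle w\rangle^{-1}$.

Let $\omega$ be the density of $x$. If $\Lambda e^{2L}\le4$, then (7) gives

$$\mathbb E[\xi^2\chi]\ge v\,(\min\omega)\Big(1-\frac{4I_-(0)}{I_+}\Big)\int\chi_+p\,dz,$$

which proves the claim for all $w$.

In general, write $s=t\,w/|w|+\sqrt{1-t^2}\,s^\perp$. Under $\lambda$, the unit vector $s^\perp$ is independent of $t$, and $|s-s^\perp|\le\sqrt2|t|$. With $\varepsilon=\sqrt2L/|w|$, we get $e^{-\varepsilon|z|}\le\omega(s)/\omega(s^\perp)\le e^{\varepsilon|z|}$. Hence

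$$\mathbb E[\xi^2\chi]\ge v\,\Big(\int\omega(s^\perp)\,d\lambda\Big)\Big(e^{-\varepsilon}-\frac{4I_-(\varepsilon)}{I_+}\Big)\int\chi_+p\,dz .$$

The first bracket is at least $e^{-2L}$. The second is bounded below by a positive constant once $\varepsilon$ is below an absolute constant. ∎

### A.2. Volume Production in One Step

Define the domain $\mathcal D$ and the weight $W$ as follows:

- for trained output, $\mathcal D=(-\frac\pi2,\frac\pi2)\times\mathbb R^d$ and $W=\frac12|w|^2-\ln\cos c$;
- for fixed output, $\mathcal D=\mathbb R^d$ and $W=\frac12|w|^2$.

Let $\mathfrak m=e^Wd\theta$ on $\mathcal D$. For fixed $(x,\xi)$, put

$$\theta'=\mathcal T(\theta)=\theta+\eta\xi\nabla g(\theta,x),\qquad j(\theta)=W(\theta')-W(\theta)+\ln\det D\mathcal T(\theta).$$

**Lemma A.3.** Let Assumptions 2.1 and 2.2 hold. There are constants $\beta,\eta_0>0$ and $R\ge0$ such that the following holds for $\eta\le2\eta_0$. The map $\mathcal T$ is a diffeomorphism of the parameter space and sends $\mathcal D$ into $\mathcal D$. With $z=w\cdot x$,

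$$\big||w'|^2-|w|^2\big|\le C\eta e^{-z^2/4}\le1,\qquad \|g(\theta',\cdot)-g(\theta,\cdot)\|_1\le C\eta\,\mathsf p(\theta).\tag{8}$$

For $\theta\in\mathcal D$ with $|w|\ge R$,

$$\mathbb E\,e^{-j(\theta)}\le e^{-\beta\eta^2\mathsf p(\theta)}.\tag{9}$$

If the output is fixed and $\Lambda e^{2L}\le4$, one can take $R=0$.

*Proof.* Write $u=\eta\xi$, and evaluate $\phi$ and $\phi'$ at $z$. Then

$$c'=c+u\phi\cos c,\qquad w'=w+u\sin(c)\,\phi'\,x.$$

The Hessian of $g$ is bounded. So for small $\eta_0$ we have $\|D\mathcal T-I\|\le\frac12$, and $\mathcal T$ is a diffeomorphism. For small $\eta_0$ we also have $|c'-c|\le\frac12\cos c$, so $\mathcal D$ is preserved.

Put $B_1=u\sin(c)\,\phi$ and $B_2=u\sin(c)\,z\phi'$. Then

$$\tfrac12\big(|w'|^2-|w|^2\big)=B_2+\tfrac12u^2\sin^2(c)\,e^{-z^2},$$

which gives the first bound in (8). The second follows from (5), because $|\sin c'-\sin c|\le C\eta\cos^2c$ and $|\phi(w'\cdot s)-\phi(w\cdot s)|\le C\eta e^{-(w\cdot s)^2/4}$.

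Suppose the output is trained. Since $\phi''=-z\phi'$, the Jacobian determinant is $(1-B_1)(1-B_2)-u^2\cos^2(c)\,e^{-z^2}$. Therefore

$$\ln\det D\mathcal T=\ln(1-B_1)-B_2-\tfrac12B_2^2-u^2\cos^2(c)\,e^{-z^2}+O\big(|u|^3e^{-z^2}\big).$$

The addition formula for the cosine gives

$$\frac{\cos c'}{\cos c}=1-B_1-\tfrac12u^2\phi^2\cos^2c+O\big(|u|^3\cos^2c\big).$$

Adding the three contributions to $j$, the terms $\ln(1-B_1)$ and $B_2$ cancel. We obtain

$$j=\frac{u^2}2\Big[\sin^2(c)\,\chi(z)+\cos^2(c)\big(\phi^2-2e^{-z^2}\big)\Big]+O\Big(|u|^3\big(\cos^2c+e^{-z^2}\big)\Big).\tag{10}$$

For fixed output the determinant is $1-B_2$, and (10) holds with $\cos c=0$.

By (5), $\mathbb E[\xi^2(\phi^2-2e^{-z^2})]\ge C^{-1}$ for $|w|$ large. Combine this with Lemma A.2 and the inequality $\sin^2(c)\langle w\rangle^{-1}+\cos^2c\ge\mathsf p/2$. For a suitable $R$, equal to $R_1$ for fixed output, and all $|w|\ge R$, we get

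$$\mathbb Ej\ge(C^{-1}\eta^2-C\eta^3)\,\mathsf p,\qquad \mathbb Ej^2\le C\eta^4\mathsf p,\qquad |j|\le1 .$$

Now (9) follows from $e^{-j}\le1-j+j^2$, after decreasing $\eta_0$. ∎

### A.3. Proof of Theorem 2.4

Take $\eta_0\le\frac12$. Let $\mathfrak t=\inf\{k:|w_k|<R\}$ and $\mathcal E=\{\theta_0\in\mathcal D:\mathfrak t=\infty\}$. Part 4 is immediate, since then $R=0$.

We follow a test neuron $\theta_0$ with law $\bar\nu$, drawn independently of all tasks and episodes. Under $\bar\nu$, the weight $w_0$ has any density bounded by $1$, and $c_0$ is distributed as under $\nu_{\rm in}$. Let $j_i$ be the function $j$ for step $i$, and put

$$\Sigma_k=\sum_{i<k}\mathsf p(\theta_i),\qquad \mathcal J_k=\sum_{i<k}j_i(\theta_i)=W(\theta_k)-W(\theta_0)+\ln\det D\Phi_k(\theta_0).$$

**Step 1: volume is produced.** By (9), $\exp(\beta\eta^2\Sigma_{k\wedge\mathfrak t}-\mathcal J_{k\wedge\mathfrak t})$ is a nonnegative supermartingale starting at $1$. Let $X$ be the supremum of its logarithm. The maximal inequality gives $\mathbb P(X>t)\le e^{-t}$, and

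$$\mathcal J_k\ge\beta\eta^2\Sigma_k-X\qquad\text{for }k\le\mathfrak t.\tag{11}$$

**Step 2: produced volume forces large weights.** For trained output put $y=\int_0^c\sec t\,dt$. Then $\cos c=1/\cosh y$ and $\mathfrak m=e^{|w|^2/2}\,dy\,dw$. Since $|c'-c|\le\frac12\cos c$, each step changes $y$ by at most $1$. For fixed output put $y=0$.

In both cases $F=e^{-|w|^2}/(1+y^2)$ satisfies $\int F\,d\mathfrak m\le C$. For every realization of the episodes, a change of variables gives

$$\int_{\mathcal D}e^{\mathcal J_k}\,(F\circ\Phi_k)\,d\mathfrak m=\int_{\Phi_k(\mathcal D)}F\,d\mathfrak m\le C.$$

Let $q=d\bar\nu/d\mathfrak m$ and

$$X'=\sup_{k\ge0}\ \ln\frac{e^{\mathcal J_k}F(\theta_k)}{(k+1)^2q(\theta_0)}.$$

Summing over $k$ shows that $\mathbb Ee^{X'}\le C$. We also have $q(\theta_0)(1+y_0^2)\le Ce^{-|w_0|^2/2}$ and $1+y_k^2\le2(1+y_0^2)(k+1)^2$. Combining these with (11) yields

$$|w_k|^2\ge\tfrac12|w_0|^2+\beta\eta^2\Sigma_k-4\ln(k+1)-X-X'-C\qquad\text{for }k\le\mathfrak t.\tag{12}$$

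**Step 3: large neurons do not return.** By (8), $\langle w_i\rangle^2\le\langle w_0\rangle^2+i$. Hence

$$\Sigma_k\ge\Sigma'_k:=\sum_{i<k}\langle w_i\rangle^{-1}\ge\frac k{\sqrt{\langle w_0\rangle^2+k}}.\tag{13}$$

If $k\ge\langle w_0\rangle^2$, then $\Sigma_k\ge\sqrt{k/2}$, and so $\beta\eta^2\Sigma_k-4\ln(k+1)\ge-C\ln(1/\eta)$. If $k<\langle w_0\rangle^2$, then $4\ln(k+1)\le\frac14|w_0|^2+C$. Applying (12) at $k=\mathfrak t$, we find that $\mathfrak t<\infty$ implies

$$\tfrac14|w_0|^2\le C\ln(1/\eta)+X+X'.$$

By the tail bounds on $X$ and $X'$, for every $\delta\in(0,\frac12)$,

$$\mathbb E\,\bar\nu(\mathcal E^c)\le\bar\nu(|w_0|\le\varrho_\delta)+\frac\delta2,\qquad \varrho_\delta=C\sqrt{\ln(1/(\eta\delta))}.\tag{14}$$

For part 3 we have $\varkappa\ge1$, so we may take $\bar\nu=\nu_{\rm in}$. The claim follows from $\nu_{\rm in}(|w_0|\le\varrho_\delta)\le(\varrho_\delta/\varkappa)^d$.

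For part 2, let $w_0$ be uniform on a set of volume one outside the ball of radius $\varrho_\delta$. Then $\bar\nu\ll\nu_{\rm in}$, so (14) gives $\mathbb P(\nu_{\rm in}(\mathcal E)=0)\le\delta$. Since $\delta$ is arbitrary, $\nu_{\rm in}(\mathcal E)>0$ almost surely. By part 1, proved next, this mass leaves every compact set. That excludes weak subsequential limits.

**Step 4: the rate.** Let $w_0$ be standard Gaussian, and put $U_i=e^{-(w_i\cdot x_i)^2/4}\in[0,1]$. By (5), the conditional mean of $e^{U_i}$ is at most $\exp(C\langle w_i\rangle^{-1})$. The supermartingale argument of Step 1 then gives

$$\sup_k\Big(\sum_{i<k}U_i-C\Sigma'_k\Big)<\infty\quad\text{almost surely}.$$

By (13), $\Sigma'_k/\ln k\to\infty$. So (8) and (12) show that, almost surely on $\{\mathfrak t=\infty\}$ and for all large $k$,

$$\tfrac12\beta\eta^2\Sigma'_k\le\tfrac12\beta\eta^2\Sigma_k\le\langle w_k\rangle^2\le C\eta\,\Sigma'_k .$$

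Since $\Sigma'_{k+1}-\Sigma'_k=\langle w_k\rangle^{-1}$, it follows that

$$(\Sigma'_{k+1})^{3/2}-(\Sigma'_k)^{3/2}\asymp(\Sigma'_k)^{1/2}\langle w_k\rangle^{-1}\asymp_\eta1.$$

Thus $\Sigma'_k$, $\Sigma_k$ and $|w_k|^2$ are all $\asymp_\eta k^{2/3}$. Finally, $\mathcal P(\theta_k)\asymp\mathsf p(\theta_k)$ for large $k$. Fubini's theorem gives part 1. ∎

**Remark A.4.** The proof uses only that $\xi_k$ is bounded and that, given the past, $x_k$ has a uniformly log-Lipschitz density and Assumption 2.2 holds. It does not use unbiasedness. So Theorem 2.4 also covers signals built from baselines or critics whenever these three properties hold.

### A.4. Proof of Theorem 2.5

Let $\Theta=(w^1,\dots,w^N)$, $\varsigma=1-\eta\sigma^2/2$ and $\tilde\eta=\eta/\varsigma\in[\eta,2\eta]$. One step of (3) consists of a gradient step

$$\tilde w^i=w^i+\tilde\eta\,\xi\,\phi'(w^i\cdot x)\,x,$$

followed by the map $\tilde\Theta\mapsto\varsigma\tilde\Theta+\sigma\sqrt\eta\,\zeta$. Let $\mathsf H$ denote differential entropy, and put

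$$\Psi_k=\frac{\mathsf H(\Theta_k)+\frac12\mathbb E|\Theta_k|^2}N,\qquad \bar p_k=\frac1N\sum_i\mathbb E\langle w^i_k\rangle^{-1},\qquad M_k=\frac1N\sum_i\mathbb E\langle w^i_k\rangle^3 .$$

By (5), $\mathbb E\mathcal P(\nu_k)\asymp\bar p_k$. Let $n_*=\min(n,\sigma^{-2})\ge1$, so that $n_*^{-1/3}\asymp n^{-1/3}+\sigma^{2/3}$.

**Step 1: moments and the lower bound.** By (8), $\langle\tilde w\rangle^3\le\langle w\rangle^3+C\eta\langle w\rangle e^{-(w\cdot x)^2/4}$. So by (5), the gradient step increases $M_k$ by at most $C\eta$.

The function $\langle\cdot\rangle^3$ is convex, and its Hessian is bounded by $C\langle\cdot\rangle$. Hence

$$\mathbb E\langle\varsigma w+\sigma\sqrt\eta\,\zeta\rangle^3\le\varsigma\langle w\rangle^3+C\eta\sigma^2\langle w\rangle\le\big(1-\tfrac14\eta\sigma^2\big)\langle w\rangle^3+C\eta\sigma^2 .$$

Thus $M_{k+1}\le(1-\frac14\eta\sigma^2)M_k+C\eta$, and $M_k\le C_\varkappa n_*$ for $k\le n$. Jensen's inequality gives $\bar p_k\ge M_k^{-1/3}$, which is the lower bound.

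**Step 2: entropy under on-policy sampling.** Let $Z$ be the episode, including $t_0$, $\ell$ and $Y_\ell$. Relative to its law under the policy $\mu$, it has density

$$\mathcal L(Z|\Theta)=\prod_{t\le\ell}\frac{d\pi_\Theta}{d\mu}(a_t|s_t).$$

For fixed $Z$, the signal $\xi$ is a smooth function of $\Theta$ with $|\nabla_{w^i}\xi|\le C/N$. The gradient step $\mathcal T_Z:\Theta\mapsto\tilde\Theta$ has Jacobian

$$D\mathcal T_Z=D_0+\tilde\eta\,b\,(\nabla\xi)^\top,\qquad b=\big(\phi'(w^i\cdot x)\,x\big)_{i\le N}.$$

Here $D_0$ is block diagonal, and its blocks are the Jacobians of Lemma A.3. Since $|b|\le\sqrt N$ and $|\nabla\xi|\le C/\sqrt N$, we have $\|D\mathcal T_Z-I\|\le C\eta\le\frac12$ after decreasing $\eta_0$. So $\mathcal T_Z$ is a diffeomorphism.

Let $p$ and $\tilde p$ be the densities of $\Theta=\Theta_k$ and $\tilde\Theta$. The pair $(\tilde\Theta,Z)$ has density $p(\Theta)\mathcal L(Z|\Theta)/\det D\mathcal T_Z(\Theta)$. Its relative entropy with respect to the probability density $\tilde p(\tilde\Theta)\mathcal L(Z|\tilde\Theta)$ is nonnegative. This says that

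$$\mathsf H(\tilde\Theta)\ge\mathsf H(\Theta)+\mathbb E\ln\det D\mathcal T_Z(\Theta)-\mathbb E\ln\frac{\mathcal L(Z|\Theta)}{\mathcal L(Z|\tilde\Theta)}.\tag{15}$$

All entropies are finite by induction. They are bounded above through the second moments, and below by (15) and the estimates that follow.

**Step 3: the cost of feedback.** Put $\Gamma=\frac1N\sum_i\phi'(w^i\cdot x)$. The rank-one determinant formula gives

$$\ln\det D\mathcal T_Z=\ln\det D_0+\ln\big(1+\tilde\eta\,\nabla\xi\cdot D_0^{-1}b\big)\ge\ln\det D_0-C\eta\Gamma .$$

The step changes $h$ by at most $C\eta\Gamma$, uniformly on $S$. So the log-likelihood ratio in (15) is at most $C\eta(\ell+1)\Gamma$ in absolute value. Conditioning on $(\Theta,t_0,\ell)$ and using (5), we get $\mathbb E[(\ell+1)\Gamma]\le C\bar p_k$.

On the other hand,

$$\ln\det D_0+\tfrac12\big(|\tilde\Theta|^2-|\Theta|^2\big)=\sum_ij(w^i).$$

By (9) with $R=0$ and Jensen's inequality, this has mean at least $\beta\eta^2N\bar p_k$. Therefore the gradient step increases $\Psi$ by at least $(\beta\eta^2-C\eta/N)\bar p_k$. For $N\ge C/\eta$, with $C$ large enough, this is at least $\frac12\beta\eta^2\bar p_k$.

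**Step 4: the upper bound.** Adding independent noise does not decrease entropy. Hence

$$\mathsf H(\Theta_{k+1})\ge\mathsf H(\tilde\Theta)+Nd\ln\varsigma,\qquad \mathbb E|\tilde\Theta|^2\le\varsigma^{-2}\,\mathbb E|\Theta_{k+1}|^2.$$

Combining this with Step 3 gives

$$\Psi_{k+1}-\Psi_k\ge\tfrac12\beta\eta^2\bar p_k-C\eta\sigma^2M_{k+1}^{2/3}.$$

Comparison with the standard Gaussian gives $\mathsf H(\Theta_n)\le\frac12\mathbb E|\Theta_n|^2+\frac{Nd}2\ln2\pi$, so $\Psi_n\le CM_n^{2/3}$. Also $\Psi_0\ge-C_\varkappa$. Summing over $k<n$ and using Step 1,

$$\frac1n\sum_{k<n}\bar p_k\le C_{\eta,\varkappa}\Big(\frac1n+\sigma^2\Big)n_*^{2/3}\le2C_{\eta,\varkappa}\,n_*^{-1/3}.\qquad∎$$

### A.5. Proof of Theorem 2.6

We use the following result of Kerimkulov et al. (2022; see their Theorem 2.9). It applies because $f=\alpha ag$ is bounded with bounded derivatives in $\theta$ of all orders, and $U$ is quadratic. For a fixed task, the McKean–Vlasov equation

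$$d\bar\theta_t=\Big(\nabla G_{\bar\nu_t}(\bar\theta_t)-\frac{\sigma^2}2\bar\theta_t\Big)dt+\sigma\,dB_t,\qquad \bar\nu_t=\operatorname{Law}(\bar\theta_t),\tag{16}$$

is well posed. At positive times, the objective satisfies

$$\frac d{dt}J^{\tau,\sigma}(\bar\nu_t)=\int\Big|\nabla G_{\bar\nu_t}-\frac{\sigma^2}2\big(\nabla U+\nabla\ln\bar\nu_t\big)\Big|^2d\bar\nu_t.\tag{17}$$

**Step 1: the gap is controlled by dissipation.** Let $\hat\nu\propto e^{2G_\nu/\sigma^2-U}$. Then

$$\frac{\sigma^2}2\mathrm{KL}(\nu|\hat\nu)=\frac{\sigma^2}2\mathrm{KL}(\nu|e^{-U})-\int G_\nu\,d\nu+\frac{\sigma^2}2\ln\int e^{2G_\nu/\sigma^2-U}d\theta.$$

Let $\varrho\ge1$. By (2) and (5), projecting $w$ onto the ball of radius $\varrho$ changes $G_\nu$ by at most $C/\varrho$. Moreover, $G_\nu$ is $C$-Lipschitz, and periodic in $c$. So $G_\nu\ge\sup G_\nu-C/\varrho$ on some ball of radius $1/\varrho$ whose center has norm at most $\varrho+\pi$. This ball has Gaussian mass at least $e^{-C\varrho^2}$. Taking $\varrho=\sigma^{-2/3}$ gives

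$$\mathcal G_{\mathcal M}(\nu)\le\frac{\sigma^2}2\mathrm{KL}(\nu|\hat\nu)+C\sigma^{2/3}.\tag{18}$$

Since $|G_\nu|\le C$, the measure $\hat\nu$ is a bounded perturbation of a Gaussian. By Holley and Stroock (1987), it satisfies

$$\mathrm{KL}(\nu|\hat\nu)\le C_\sigma\int\Big|\nabla\ln\frac{d\nu}{d\hat\nu}\Big|^2d\nu.$$

For $\nu=\bar\nu_t$, this integral is $4/\sigma^4$ times the right-hand side of (17).

**Step 2: the flow.** Start (16) from a finitely supported law with second moment $m_2$. Given the initial point, Girsanov's theorem bounds the relative entropy of $\bar\theta_1$ with respect to the Ornstein–Uhlenbeck transition law by $C_\sigma$. That law has density at most $C_\sigma$. By convexity, $\int\bar\nu_1\ln\bar\nu_1\le C_\sigma$.

The second moment of $\bar\nu_1$ is at most $C(1+m_2)$, so $J^{\tau,\sigma}(\bar\nu_1)\ge-C_\sigma(1+m_2)$. Both $J^{\tau,\sigma}$ and $\mathcal G_{\mathcal M}$ are at most $C$. Integrating (17) and using Step 1, we get for every $t$

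$$\int_0^t\mathcal G_{\mathcal M}(\bar\nu_u)\,du\le C\sigma^{2/3}t+C_\sigma(1+m_2).\tag{19}$$

**Step 3: comparison with the algorithm.** Fix $\bar t\ge1$, and consider a window of $n_1=\lceil\bar t/\eta\rceil$ steps inside one task. Reset time to zero and condition on the neurons at the start. Let $m_2$ be the second moment of their empirical measure, and start $\bar\nu_t$ from that measure.

Let $\bar\theta^i$ solve the stochastic differential equation in (16) with this $\bar\nu_t$, starting from $\theta^i_0$. Drive it by a Brownian motion with increments $\sqrt\eta\,\zeta^i_k$. The $\bar\theta^i_t$ are independent, and their laws average to $\bar\nu_t$. Put $e_k=\frac1N\sum_i\mathbb E|\theta^i_k-\bar\theta^i_{k\eta}|$. For $k<n_1$ and $t\in[k\eta,(k+1)\eta]$,

$$\mathbb E\|h_{\nu_k}-h_{\bar\nu_t}\|_1\le Ce_k+CN^{-1/2}+C_{\bar t}(1+m_2)\sqrt\eta.\tag{20}$$

The second term comes from independence. The third bounds the mean displacement of the $\bar\theta^i$ over time $\eta$.

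The accumulated sampling error $\eta\sum_{l<k}[\xi_l\nabla g(\theta^i_l,x_l)-\nabla G_{\nu_l}(\theta^i_l)]$ is a martingale, with $L^2$ norm at most $C\eta\sqrt k$. The field $\nabla G_\nu$ is $C$-Lipschitz in $\theta$. So Lemma A.1 and (20) give

$$e_k\le C\eta\sum_{l<k}e_l+C_{\bar t}(1+m_2)\big(\sqrt\eta+N^{-1/2}\big).$$

Apply Grönwall's inequality, then Lemma A.1, (20) and (19). The result is

$$\frac1{n_1}\sum_{k<n_1}\mathbb E\,\mathcal G_{\mathcal M}(\nu_k)\le C\sigma^{2/3}+(1+m_2)\Big(\frac{C_\sigma}{\bar t}+C_{\bar t}\big(\sqrt\eta+N^{-1/2}\big)\Big).$$

The sampled gradient is bounded, so $\mathbb E|\theta^i_{k+1}|^2\le(1-\eta\sigma^2/2)\,\mathbb E|\theta^i_k|^2+C_\sigma\eta$. Hence $\mathbb Em_2\le C_\sigma$ for all sufficiently late windows.

Choose $\bar t$, and then $\eta_1$ and $N_1$, so that the last term has mean at most $\sigma^{2/3}$ for those windows. Divide each task into full windows and fewer than $n_1$ remaining steps. With $t_1=2\bar t\sigma^{-2/3}$, the remaining steps form a fraction at most $\sigma^{2/3}$. This proves the first claim.

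**Step 4: closed tasks.** By (1) and closedness,

$$\mathcal G_{\mathcal M}(\nu)\ge\int G_\nu\,d(\nu^+-\nu)=\frac\tau{1-\gamma}\int\operatorname{var}_{\pi_\nu(\cdot|s)}(a)\,(h_{\nu^+}-h_\nu)^2\,d_\rho^{\pi_\nu}(ds)\ge C^{-1}\|h_{\nu^+}-h_\nu\|_2^2 .$$

Let $\mathcal B$ be the soft Bellman optimality operator. Then

$$\mathcal BV^{\pi_\nu}_\tau-V^{\pi_\nu}_\tau=\tau\,\mathrm{KL}(\pi_\nu|\pi_{\nu^+})\le\tfrac\tau2(h_{\nu^+}-h_\nu)^2.$$

Let $P_*$ be the state transition kernel of the optimal policy. Pointwise on $S$,

$$V^*_\tau-V^{\pi_\nu}_\tau\le\gamma P_*\big(V^*_\tau-V^{\pi_\nu}_\tau\big)+\big(\mathcal BV^{\pi_\nu}_\tau-V^{\pi_\nu}_\tau\big).$$

Iterate this and integrate against $\rho$. All state densities are at most $e^{2L}$, so $V^*_{\mathcal M}-V_{\mathcal M}(\nu)\le C\|h_{\nu^+}-h_\nu\|_2^2\le C\,\mathcal G_{\mathcal M}(\nu)$. ∎

### A.6. Proof of Corollary 2.7

Let $k_0=T\lfloor k/T\rfloor$ be the step at which the current task began. That task is independent of $\nu_{k_0}$, so $\mathbb EV_{\mathcal M_k}(\nu_{k_0})\le V^{\rm blind}$. By Lemma A.1,

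$$\bar V_n\le V^{\rm blind}+\frac Cn\sum_{k<n}\mathbb E\|h_{\nu_k}-h_{\nu_{k_0}}\|_1.\tag{21}$$

For part 1, the neurons outside $\mathcal E$ contribute at most $C\delta$ to the last term. By (8), those in $\mathcal E$ contribute at most

$$C\eta T\ \mathbb E\int_{\mathcal E}\frac{\Sigma_n}n\,d\nu_{\rm in}.$$

This tends to zero by Step 4 of Section A.3 and bounded convergence.

For part 2, we bound the change in $h$ over one step. By (8), the gradient step contributes at most $C\eta\bar p_k$ to $\mathbb E\|h_{\nu_{k+1}}-h_{\nu_k}\|_1$. By (5) and the bound $|z|\phi'(z)\le Ce^{-z^2/4}$, multiplication by $\varsigma$ contributes at most $C\eta\sigma^2$. Since $\phi$ is Lipschitz, the Gaussian noise contributes at most $C\sigma\sqrt\eta$.

The last term of (21) is therefore at most $CT\big(\frac1n\sum_{k<n}\bar p_k+\sigma\big)$. Now apply Theorem 2.5 conditionally on the tasks, and use $\sigma\le\sigma^{2/3}$.

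Part 3 follows from Theorem 2.6, applied conditionally on the tasks, and Fatou's lemma. ∎
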